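# Singular sets of Gaussian probability functions for finite systems of convex random inequalities

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* 90C15, 49J52, 26B05.

*Key words and phrases.* Probability function, spheric-radial decomposition, Clarke subdifferential, singular set, Whitney extension, growth condition.

**Abstract**

We determine the sets on which a probability function can fail to be strictly differentiable. The underlying system consists of finitely many $C^k$ inequalities ($1\le k\le\infty$) which are convex in a standard Gaussian vector of dimension $m\ge2$ and strictly satisfied at its mean. If the parameter gradients of the data grow more slowly than the critical rate $\|z\|^{-m}e^{\|z\|^2/2}$, these sets are exactly the $F_\sigma$ subsets of countable unions of $C^k$ hypersurfaces. In this case we also characterize the dimension of the Clarke subdifferential as a function of the parameter. At the critical rate, exactly the meagre $F_\sigma$ sets occur. If that rate is multiplied by any continuous function tending to infinity, all $F_\sigma$ sets occur.

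## 1 Introduction

Given a mapping $g:\mathbb R^n\times\mathbb R^m\to\mathbb R^p$ and an $m$-dimensional random vector $\xi$, consider the probability function

$$\varphi(x):=\mathbb P\big(g_j(x,\xi)\le0,\ j=1,\dots,p\big).\tag{1}$$

We fix $k\in\{1,2,\dots,\infty\}$ and work under the following hypotheses:

$$\begin{array}{l} g\text{ is of class }C^k,\\ g_j(x,\cdot)\text{ is convex and }g_j(x,0)<0\text{ for all }x\text{ and }j,\\ \xi\sim\mathcal N(0,I).\end{array}\tag{2}$$

Other nondegenerate Gaussian laws reduce to this one by an affine substitution. Our regularity statements are local, so they also apply when $x$ ranges over an open subset of $\mathbb R^n$.

For a continuous function $w:[1,\infty)\to(0,\infty)$, we say that $g$ has *growth $w$* if each compact $X\subseteq\mathbb R^n$ admits a constant $c$ with

$$\|\nabla_xg_j(x,z)\|\le c\,w(\|z\|)\,\|z\|^{-m}e^{\|z\|^2/2}\quad\forall x\in X,\ \|z\|\ge1,\ j=1,\dots,p.\tag{3}$$

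We speak of *subcritical growth* if (3) holds with some $w$ tending to $0$ at infinity, and of *critical growth* if it holds with $w\equiv1$.

Gradient methods for probabilistic constraints have to cope with the fact that smooth data may produce a nonsmooth $\varphi$. Van Ackooij and Henrion [11] proved local Lipschitz continuity of $\varphi$ under an exponential, hence subcritical, growth condition. They estimated its Clarke subdifferential $\partial^c\varphi$ and obtained differentiability at points satisfying a rank-2 constraint qualification. Hantoute, Henrion and Pérez-Aros [7] extended the Lipschitz property to critical growth. Geiersbach, Henrion and Pérez-Aros [6, Theorem 3.2] showed that, under exponential growth, $-\varphi$ is Clarke regular and the subdifferential estimate is an equality. Growth conditions of subcritical type appear in [12]. Without a growth condition, even a single inequality can produce a point of nondifferentiability [10, Proposition 2.2].

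These results describe $\varphi$ at or near a given point. We ask how far the differentiability statements of [11] can be improved globally. Which sets can be the *singular set* $\Sigma(\varphi)$ of points where $\varphi$ is not strictly differentiable?

For convex functions the answer is known. Zajíček [14] covered their singular sets by countably many graphs of differences of convex functions, and Pavlica [8] completed this to an exact characterization. Duda and Zajíček [4] treat semiconvex functions. Alberti [1] obtained $C^2$ hypersurfaces after discarding a set of $(n-1)$-dimensional measure zero. The last theorem fails in general if nothing is discarded, even with $C^1$ hypersurfaces.

Probability functions turn out to be more rigid. By spheric-radial decomposition, $\varphi$ is an average over directions of minima of $p$ functions. Each direction contributes its own kinks, and there is a continuum of directions. Countably many of these kinks need not cover $\Sigma(\varphi)$:

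**Example 1.1** *Let $n=m=2$. Let $\theta$ be a $2\pi$-periodic $C^\infty$ function whose zero set $C$ is nowhere dense and has positive measure. Take $\beta\in C_c^\infty(0,\infty)$ with $\beta(1)=1$ and a small $\varepsilon>0$. For $z=r(\cos\alpha,\sin\alpha)$ put*

$$g_{1,2}(x,z):=\|z\|^2-1\pm\varepsilon\beta(r)\big(\arctan x_2-\theta(x_1-\alpha)\big).$$

*By Lemmas 2.2 and 4.1 below, $\varphi$ is nondifferentiable at every point of the axis $x_2=0$. The contribution of the direction $\alpha$ is smooth off the curve $\arctan x_2=\theta(x_1-\alpha)$, which meets the axis in the nowhere dense set $C+\alpha$. By Baire's theorem, no countable family of these curves covers the axis.*

Nevertheless, we prove in Section 3 that under subcritical growth the set $\{x\mid\dim\partial^c\varphi(x)\ge d\}$ is covered by countably many $C^k$ surfaces of codimension $d$. No derivative is lost and no null set is discarded. The surfaces are constructed by combining a measure-theoretic intersection property with the extension theorems of Whitney and Fefferman.

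Section 4 shows, for $m\ge2$, that this and the $F_\sigma$ property are the only restrictions on the function $\dim\partial^c\varphi$. This is our main result, Theorem 4.1. Sections 5 and 6 characterize the singular sets under faster growth, again for $m\ge 2$. They are the meagre $F_\sigma$ sets under critical growth, and arbitrary $F_\sigma$ sets as soon as $w\to\infty$. Under subcritical growth, $\Sigma(\varphi)$ coincides with the set of ordinary nondifferentiability. In the other two cases our characterization concerns strict differentiability only.

## 2 Preliminaries

### 2.1 Spheric-radial form of the probability function

Let $\mu$ be the uniform distribution on the unit sphere $\mathbb S\subseteq\mathbb R^m$, and let $\chi(r)=c_mr^{m-1}e^{-r^2/2}$ be the density of $\|\xi\|$. For $v\in\mathbb S$ put

$$\rho_j(x,v):=\sup\{r\ge0\mid g_j(x,rv)\le0\},\qquad \rho:=\min_j\rho_j,\qquad q_j(x,v):=\int_{\rho_j(x,v)}^\infty\chi(r)\,dr .$$

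Polar coordinates give

$$1-\varphi(x)=\int_{\mathbb S}\max_jq_j(x,v)\,d\mu(v).\tag{4}$$

If $\rho_j(x,v)<\infty$, then $z=\rho_j(x,v)v$ is the only zero of $g_j(x,\cdot)$ on the ray through $v$, and convexity yields $\langle\nabla_zg_j(x,z),z\rangle\ge-g_j(x,0)>0$. By the implicit function theorem, the set $\{q_j>0\}=\{\rho_j<\infty\}$ is open. On this set $q_j$ is of class $C^k$, with

$$\nabla_xq_j(x,v)=\frac{\rho_j\,\chi(\rho_j)}{\langle\nabla_zg_j(x,z),z\rangle}\,\nabla_xg_j(x,z).\tag{5}$$

Since $\rho_j(x,v)>r$ is equivalent to $g_j(x,rv)<0$, the function $q_j$ is also continuous at its zeros. The next lemma is essentially contained in [7, 11].

**Lemma 2.1** *Assume (2). Under critical growth, the functions $q_j(\cdot,v)$ are Lipschitz on every ball, uniformly in $v$. Under subcritical growth, $\nabla_xq_j$ exists and is continuous on $\mathbb R^n\times\mathbb S$, and it vanishes wherever $q_j=0$.*

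**Proof.** Let $x$ range over a closed ball. By (3) and (5), we have $\|\nabla_xq_j\|\le c'w(\rho_j)$ wherever $1\le\rho_j<\infty$. The gradient is also bounded on the compact set $\{\rho_j\le1\}$.

A continuous nonnegative function on a ball is $M$-Lipschitz if, wherever it is positive, it is $C^1$ with gradient bounded by $M$. This proves the first assertion. If $w\to0$, the same argument gives arbitrarily small Lipschitz constants near any point $(x,v)$ with $\rho_j(x,v)=\infty$. This proves the second. □

In particular, $\varphi$ is $C^1$ if $p=1$ and the growth is subcritical.

### 2.2 Singular sets and the Clarke subdifferential

A function $f$ is strictly differentiable at $x$ if and only if, for every $\varepsilon>0$, it differs near $x$ from a linear function by an $\varepsilon$-Lipschitz function. For fixed $\varepsilon$ this is an open condition on $x$. Hence $\Sigma(f)$ is always an $F_\sigma$ set. For locally Lipschitz $f$, it consists of the points where $\partial^cf$ is not a singleton [2, Proposition 2.2.4].

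Let $L(x)$ be the linear subspace parallel to the affine hull of $\partial^c\varphi(x)$, and put

$$J(x,v):=\{j\mid\rho_j(x,v)=\rho(x,v)<\infty\},\qquad\Delta(x,v):=\{\nabla_x(q_i-q_j)(x,v)\mid i,j\in J(x,v)\}.$$

The following lemma rests on the regularity of $-\varphi$, as in [6].

**Lemma 2.2** *Assume (2) and subcritical growth. Then $L(x)$ is the smallest subspace containing $\Delta(x,v)$ for $\mu$-almost every $v$. Moreover, $\Sigma(\varphi)$ is the set of points where $\varphi$ is not differentiable.*

**Proof.** By Lemma 2.1, the integrand in (4) is a maximum of $C^1$ functions of $x$. Thus $1-\varphi$ is Clarke regular [2, Proposition 2.3.12 and Theorem 2.7.2]. The support function of $-\partial^c\varphi(x)$ is therefore the directional derivative

$$h\mapsto\int_{\{\rho(x,\cdot)<\infty\}}\max_{j\in J(x,v)}\langle\nabla_xq_j(x,v),h\rangle\,d\mu(v).$$

Adding its values at $h$ and $-h$ gives the width of $\partial^c\varphi(x)$ in direction $h$. Hence $h\perp L(x)$ if and only if $h\perp\Delta(x,v)$ for almost every $v$, which is the first assertion. At a point of differentiability the support function is linear, so $\partial^c\varphi(x)$ is a singleton. □

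### 2.3 Extension theorems

Call $\omega:[0,1]\to[0,1]$ a *modulus* if it is continuous, concave and nondecreasing, with $\omega(0)=0$ and $\omega(1)=1$. For finite $k$, the norm of $F$ in $C^{k,\omega}(\mathbb R^s)$ is the least $M$ which bounds all derivatives of order at most $k$ and satisfies

$$|\partial^\alpha F(y)-\partial^\alpha F(y')|\le M\omega(\|y-y'\|)\qquad(|\alpha|=k,\ \|y-y'\|\le1).$$

**Theorem 2.1 (Fefferman [5])** *For finite $k,s\ge1$ there is an integer $N=N(k,s)\ge2$ with the following property. Let $\omega$ be a modulus, $E\subseteq\mathbb R^s$ an arbitrary set, $f:E\to\mathbb R$ and $M>0$. Suppose that each restriction of $f$ to at most $N$ points has an extension of $C^{k,\omega}(\mathbb R^s)$-norm at most $M$. Then $f$ has an extension in $C^{k,\omega}(\mathbb R^s)$.*

This is the main theorem of [5] in the case where only function values are prescribed.

**Theorem 2.2 (Whitney [13])** *Let $E\subseteq\mathbb R^s$, and let $f_\alpha:E\to\mathbb R$ $(\alpha\in\mathbb N_0^s)$ be bounded functions. Suppose that for all $\alpha$ and $l\ge0$ there is a constant $c_{\alpha,l}$ with*

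$$\Big|f_\alpha(y')-\sum_{|\beta|\le l}\frac{f_{\alpha+\beta}(y)}{\beta!}(y'-y)^\beta\Big|\le c_{\alpha,l}\|y'-y\|^{l+1}\quad\forall y,y'\in E.\tag{6}$$

*Then $f_0$ has an extension in $C^\infty(\mathbb R^s)$.*

The usual assumption that $E$ be closed is not needed here, since the $f_\alpha$ are Lipschitz and (6) passes to the closure. We also use the standard fact that every closed subset of $\mathbb R^n$ is the zero set of a nonnegative $C^\infty$ function which is bounded together with each of its derivatives.

## 3 Covering the singular set of φ

**Definition 3.1** *Let $1\le d\le n$. A $C^k$ surface of codimension $d$ is a set which, after a permutation of coordinates, is the graph of a $C^k$ mapping $\mathbb R^{n-d}\to\mathbb R^d$. For $d=n$ this means a point. A subset of $\mathbb R^n$ is $(k,d)$-thin if it is covered by countably many such surfaces.*

Dropping one of the defining equations shows that a $(k,d+1)$-thin set is $(k,d)$-thin.

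In this section, $T$ is a compact $C^\infty$ manifold and $\nu$ is a finite Borel measure on $T$. We begin with a known property of measure algebras (see [3]).

**Lemma 3.1** *Let $N\in\mathbb N$, and let $(A_x)_{x\in Z}$ be any family of Borel subsets of $T$ of positive measure. Then $Z$ is a countable union of sets $Z_l$ such that any $N$ of the sets $A_x$ with $x\in Z_l$ have a common point.*

**Proof.** Let $\mathcal O$ consist of the finite unions of members of a countable base of $T$. For $O\in\mathcal O$ put

$$Z_O:=\{x\in Z\mid\nu(O\setminus A_x)<\nu(O)/N\}.$$

Any $N$ sets $A_x$ with $x\in Z_O$ intersect inside $O$.

Given $x\in Z$, choose a compact $K\subseteq A_x$ with $\nu(K)>0$ and an open $U\supseteq K$ with $\nu(U\setminus K)<\nu(K)/N$. Some $O\in\mathcal O$ satisfies $K\subseteq O\subseteq U$, and then $x\in Z_O$. □

The key step concerns the points which lie on a random submanifold with positive probability.

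**Proposition 3.1** *Let $\Omega\subseteq\mathbb R^n\times T$ be open, $1\le d\le n$ and $H\in C^k(\Omega,\mathbb R^d)$. Put*

$$Y(H):=\{(x,t)\in\Omega\mid H(x,t)=0,\ \operatorname{rank}D_xH(x,t)=d\}.$$

*Then the set $Z(H):=\{x\mid\nu\{t\mid(x,t)\in Y(H)\}>0\}$ is $(k,d)$-thin.*

**Proof.** Near each of its points, $Y(H)$ is described by an equation $\eta=\gamma(y,t)$, where $x=(y,\eta)\in\mathbb R^{n-d}\times\mathbb R^d$ after a permutation of coordinates. Using a cutoff and shrinking the neighbourhood, we may take $\gamma$ to be a compactly supported $C^k$ mapping on $\mathbb R^{n-d}\times T$. Countably many such neighbourhoods cover $Y(H)$. It therefore suffices to prove thinness of

$$Z:=\{x=(y,\eta)\mid\nu(T_x)>0\},\qquad\text{where }T_x:=\{t\mid\gamma(y,t)=\eta\}.$$

If $d=n$, the sets $T_x$ are pairwise disjoint and $Z$ is countable. Assume from now on that $d<n$.

*The case $k<\infty$.* The derivatives of $\gamma$ up to order $k$ are uniformly continuous. Hence there is a modulus $\omega$ such that the components of $\gamma(\cdot,t)$ are bounded in $C^{k,\omega}$, uniformly in $t$.

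Apply Lemma 3.1 to the sets $T_x$ with $N=N(k,n-d)$. Any $N$ points of a resulting piece $Z_l$ lie on the graph of a single $\gamma(\cdot,t)$. As $N\ge2$, the piece $Z_l$ is the graph of a mapping $f:E\to\mathbb R^d$ for some $E\subseteq\mathbb R^{n-d}$. Each component of $f$ satisfies the hypothesis of Theorem 2.1. Thus $Z_l$ lies in one $C^k$ surface of codimension $d$.

*The case $k=\infty$.* The preceding decomposition depends on $k$, so another argument is needed. We use downward induction on $d$ and assume the proposition for $d+1$, for all $T$, $\nu$ and $H$.

Let $Z'$ consist of those $x=(y,\eta)\in Z$ for which there is a Borel set $A_x\subseteq T_x$ of positive measure such that all $\gamma(\cdot,t)$ with $t\in A_x$ have the same Taylor series at $y$. Apply Lemma 3.1 to these sets with $N=2$. Each resulting piece is again a graph over some set $E$. For $x=(y,\eta)$ in the piece, define

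$$f_\alpha(y):=\partial_y^\alpha\gamma(y,t)\qquad(t\in A_x).$$

At any two points of $E$, all these values come from one and the same mapping $\gamma(\cdot,t)$. Taylor's formula gives (6) with constants independent of the two points. By Theorem 2.2, the piece lies in a $C^\infty$ surface of codimension $d$. Hence $Z'$ is $(\infty,d)$-thin.

Now let $x=(y,\eta)\in Z\setminus Z'$. By Fubini's theorem, for almost every $(t,t')\in T_x\times T_x$ the mappings $\gamma(\cdot,t)$ and $\gamma(\cdot,t')$ have different Taylor series at $y$. For such a pair, some component $\gamma_i(\cdot,t)-\gamma_i(\cdot,t')$ has a zero of finite order at $y$. Consequently, one of its derivatives $\partial^\alpha_y$, possibly with $\alpha=0$, vanishes at $y$ and has nonzero gradient there. This means that $(x,t,t')\in Y(H_{i,\alpha})$ for

$$H_{i,\alpha}(x,t,t'):=\big(\eta-\gamma(y,t),\ \partial_y^\alpha\gamma_i(y,t)-\partial_y^\alpha\gamma_i(y,t')\big)\in\mathbb R^{d+1}.$$

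There are countably many pairs $(i,\alpha)$, and $T_x\times T_x$ has positive measure. Therefore $Z\setminus Z'\subseteq\bigcup_{i,\alpha}Z(H_{i,\alpha})$, where the parameter space is now $(T\times T,\nu\otimes\nu)$. By the induction hypothesis this union is $(\infty,d+1)$-thin, hence $(\infty,d)$-thin. □

We can now apply this to probability functions.

**Theorem 3.1** *Assume (2) and subcritical growth. For $d=1,\dots,n$, the set $\{x\mid\dim\partial^c\varphi(x)\ge d\}$ is a $(k,d)$-thin $F_\sigma$ set.*

**Proof.** The mapping $\partial^c\varphi$ is locally bounded and has closed graph. Thus, for each $l$, the points where it contains a $d$-dimensional ball of radius $1/l$ form a closed set. This gives the $F_\sigma$ property.

Fix $x$ with $\dim L(x)\ge d$. For $l\le d$, let $W_l$ be the Borel set of tuples $(v_1,\dots,v_l)$ of points of $\mathbb S$ for which one can select linearly independent vectors $a_s\in\Delta(x,v_s)$, $s=1,\dots,l$.

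By Lemma 2.2, no subspace of dimension less than $d$ contains $\Delta(x,v)$ for almost every $v$. Hence $\mu(W_1)>0$. For the same reason, if $l<d$, every tuple in $W_l$ is extended to a tuple in $W_{l+1}$ by a set of directions $v_{l+1}$ of positive measure. Fubini's theorem yields $\mu^{\otimes d}(W_d)>0$.

For each choice of indices $\iota=(i_1,j_1,\dots,i_d,j_d)$, define

$$H_\iota(x,v_1,\dots,v_d):=\big(q_{i_s}(x,v_s)-q_{j_s}(x,v_s)\big)_{s=1,\dots,d}$$

on the open set where the $2d$ functions involved are positive. This mapping is $C^k$. There are finitely many $\iota$, so $\mu^{\otimes d}(W_d)>0$ implies $x\in Z(H_\iota)$ for one of them. Proposition 3.1 completes the proof. □

## 4 Probability functions with prescribed singularities

We now show that Theorem 3.1 cannot be improved, even for two inequalities with compact feasible sets.

**Lemma 4.1** *Let $h\in C^k(\mathbb R^n\times\mathbb R^m)$ satisfy $h(\cdot,0)=0$. Assume that $\nabla_xh$ is bounded and that each $h(x,\cdot)$ is $C^2$ with Hessian of norm at most $1$. Then*

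$$g_{1,2}(x,z):=\|z\|^2-1\pm h(x,z)\tag{7}$$

*satisfies (2) and has subcritical growth. The space $L(x)$ is the smallest subspace containing $\nabla_xh(x,v)$ for almost every $v\in\mathbb S$ with $h(x,v)=0$.*

**Proof.** The first assertion is clear. The functions $g_1(x,\cdot)$ and $g_2(x,\cdot)$ have a common zero on the ray through $v$ exactly when $h(x,v)=0$, and this zero is $v$ itself. In that case (5) shows that $\nabla_x(q_1-q_2)(x,v)$ is a positive multiple of $\nabla_xh(x,v)$. Now apply Lemma 2.2. □

**Lemma 4.2** *Let $m\ge2$. For $l\in\mathbb N$, let $K_l\subseteq\mathbb R^n$ be compact and let $u_l\in C^k(\mathbb R^n)$ vanish on $K_l$. Then there is an $h$ as in Lemma 4.1 for which*

$$L(x)=\operatorname{span}\{\nabla u_l(x)\mid l\in\mathbb N,\ x\in K_l\}\quad\forall x\in\mathbb R^n.$$

**Proof.** Choose $\beta_l\in C_c^\infty(\mathbb R^m\setminus\{0\})$ with pairwise disjoint supports, none vanishing identically on $\mathbb S$. Choose nonnegative $b_l\in C_c^\infty(\mathbb R^n)$ equal to $1$ near $K_l$, and nonnegative $\theta_l\in C^\infty(\mathbb R^n)$ with zero set $K_l$. Put

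$$h(x,z):=\sum_{l\ge1}\varepsilon_l\,\beta_l(z)\,b_l(x)\big(u_l(x)+z_1\theta_l(x)\big).$$

Take $\varepsilon_l>0$ so small that the $l$th term, its derivatives up to order $\min\{k,l\}$ and its Hessian in $z$ are bounded by $2^{-l}$. Then $h$ satisfies the assumptions of Lemma 4.1.

Fix $x$. If all $\beta_l$ vanish at $v$, then $\nabla_xh(x,v)=0$. On the set $\{v\in\mathbb S\mid\beta_l(v)\ne0\}$, which has positive measure, there are three possibilities.

1. If $x\in K_l$, then $h(x,v)=0$. Since $\nabla\theta_l(x)=0$, we have $\nabla_xh(x,v)=\varepsilon_l\beta_l(v)\nabla u_l(x)$.
2. If $b_l(x)=0$, then also $\nabla b_l(x)=0$, and so $\nabla_xh(x,v)=0$.
3. Otherwise $b_l(x)\theta_l(x)\ne0$. The equation $h(x,v)=0$ then determines the first coordinate of $v$, so it holds only on a null set.

The formula follows from Lemma 4.1. □

This leads to the main result of the paper.

**Theorem 4.1** *Let $m\ge2$ and $1\le k\le\infty$. For a function $D:\mathbb R^n\to\{0,\dots,n\}$, the following are equivalent:*

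1. *$D=\dim\partial^c\varphi$ for some finite system satisfying (2) and having subcritical growth.*
2. *For each $d=1,\dots,n$, the set $\{D\ge d\}$ is a $(k,d)$-thin $F_\sigma$ set.*
3. *$D=\dim\partial^c\varphi$ for a system of two inequalities satisfying (2), with $\nabla_xg$ bounded and all $g_j(x,\cdot)$ strongly convex.*

**Proof.** The implication 3 ⇒ 1 is trivial, and 1 ⇒ 2 is Theorem 3.1.

Assume 2, and put $S_d:=\{D\ge d\}$ and $\mathcal A_0:=\{\mathbb R^n\}$. For $d=1,\dots,n$ we construct a countable partition $\mathcal A_d$ of $S_d$ into $\sigma$-compact sets, together with functions $u_A\in C^k(\mathbb R^n)$ vanishing on $A$, for $A\in\mathcal A_d$. Write $A_d(x)$ for the member of $\mathcal A_d$ containing $x$, and regard members of different partitions as distinct indices. We require that:

- each member of $\mathcal A_d$ lies in a member of $\mathcal A_{d-1}$;
- for every $x\in S_d$, the vectors $\nabla u_{A_1(x)}(x),\dots,\nabla u_{A_d(x)}(x)$ are linearly independent.

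Suppose the construction is complete up to $d-1$, and let $B\in\mathcal A_{d-1}$. The functions $u_s:=u_{A_s(x)}$, $1\le s<d$, are the same for all $x\in B$. The $\sigma$-compact set $B\cap S_d$ is covered by countably many surfaces $\{f_1=\dots=f_d=0\}$, where the $f_i$ are $C^k$ and have linearly independent gradients.

At each point of $B$ on such a surface, there is an $i$ for which $\nabla u_1,\dots,\nabla u_{d-1},\nabla f_i$ are independent. This is an open condition. Hence $B\cap S_d$ is a union of compact sets $K_1,K_2,\dots$, each carrying a $C^k$ function which vanishes on it and whose gradient there is independent of $\nabla u_1,\dots,\nabla u_{d-1}$.

The sets $K_l\setminus\bigcup_{l'<l}K_{l'}$ are $\sigma$-compact. Taking the nonempty ones for all $B$, together with their functions, defines $\mathcal A_d$.

Finally, write every member $A$ of $\mathcal A_1,\dots,\mathcal A_n$ as a countable union of compact sets, and attach $u_A$ to each of them. Lemma 4.2 provides a system (7) with

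$$L(x)=\operatorname{span}\{\nabla u_{A_d(x)}(x)\mid1\le d\le D(x)\}.$$

This space has dimension $D(x)$, which proves 3. □

Taking for $D$ the indicator function of a set, and recalling Lemma 2.2, we obtain:

**Corollary 4.1** *Let $m\ge2$. The nondifferentiability sets of probability functions satisfying (2) with subcritical growth are exactly the $F_\sigma$ sets covered by countably many $C^k$ hypersurfaces. The same holds under the exponential growth condition of [11].*

The smoothness of the data is therefore visible in the shape of the kinks.

**Corollary 4.2** *Assume (2), subcritical growth and $n\ge2$. If $\Sigma(\varphi)$ contains the graph of a locally Lipschitz function $\psi:\mathbb R^{n-1}\to\mathbb R$, then $\psi$ is $C^k$ on a dense open set.*

**Proof.** By Theorem 3.1 and Baire's theorem, every ball contains a nonempty open set $U$ over which the graph lies in a single $C^k$ hypersurface. By invariance of domain, this part of the graph is open in the hypersurface. It has no vertical tangent because $\psi$ is locally Lipschitz. The implicit function theorem gives $\psi\in C^k(U)$. □

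**Remark 4.1** *For finite $k$, let $\psi$ be $C^k$ but not $C^{k+1}$ on any nonempty open set. Under subcritical growth, its graph is a singular set for $C^k$ data but not for $C^{k+1}$ data.*

*Next, let $\psi:\mathbb R\to\mathbb R$ be concave with a dense set of corners. The concave function $\min\{x_2,\psi(x_1)\}$ is singular along the graph of $\psi$. So is the probability function of the infinite linear system consisting of $\xi\le x_2$ and of $\xi\le\ell(x_1)$ for all affine $\ell\ge\psi$. Corollary 4.2 excludes this behaviour for every finite system with (2) and subcritical growth. Thus, even for $k=1$, Theorem 3.1 does not follow from Clarke regularity or from the covering theorems in [1, 4, 14].*

## 5 Singular sets under critical growth

At the critical rate, the following restriction survives.

**Proposition 5.1** *Under (2) and critical growth, $\Sigma(\varphi)$ is meagre.*

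**Proof.** For $l\ge2$ put $Q_l:=(l^{-l}+\sum_jq_j^l)^{1/l}$, so that $Q_l\to\max_jq_j$ uniformly. By Lemma 2.1, $Q_l$ has the continuous gradient

$$\nabla_xQ_l=\sum_{j:\,q_j>0}(q_j/Q_l)^{l-1}\nabla_xq_j .$$

The coefficients lie in $[0,1]$. They converge to $1/\#J(x,v)$ for $j\in J(x,v)$ and to $0$ otherwise.

Hence the gradients of the $C^1$ functions $1-\int Q_l\,d\mu$ are locally uniformly bounded and converge everywhere to some mapping $\Gamma$. By dominated convergence,

$$\varphi(x')-\varphi(x)=\int_0^1\langle\Gamma(x+\tau(x'-x)),x'-x\rangle\,d\tau .$$

Thus $\varphi$ is strictly differentiable at each continuity point of $\Gamma$. A pointwise limit of continuous mappings is continuous outside a meagre set. □

For the converse, let $m\ge2$. We use convex sets whose boundary is very far from the origin in a prescribed set of directions. Put $s(\tau):=\tau+\sqrt{1+\tau^2}$, $a_i:=1-2^{-i-1}$ and

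$$\sigma_i(z):=s\big(a_i\sqrt{1+\|z\|^2}-z_1\big)\quad(i\ge0),\qquad V_i:=\{v\in\mathbb S\mid a_{i-1}<v_1<a_i\}\quad(i\ge1).$$

The $V_i$ are disjoint and have positive measure. Since $s>0$, $0<s'<2$ and $s''>0$, each $\sigma_i$ is positive, $4$-Lipschitz and has positive definite Hessian. Moreover $\sigma_i(0)<3$, and the derivatives of any given order are locally bounded, uniformly in $i$.

**Lemma 5.1** *Let $G=\sum_{i\ge0}\theta_i\sigma_i$ with summable coefficients $\theta_i\ge0$, where $\theta_0>0$ and $G(0)<1$. Then $G$ is $C^\infty$, has positive definite Hessian and satisfies $\langle\nabla G(z),z\rangle\le G(z)$. If $i\ge 1$ and $\theta_i>0$, the radius function of the inequality $G\le1$ satisfies*

$$\frac{1-G(0)}{4\sum_{j\ge i}\theta_j}\le\rho(v)<\infty\quad\forall v\in V_i.\tag{8}$$

**Proof.** The first two properties follow from those of the $\sigma_i$. With $\tau:=a_i\sqrt{1+\|z\|^2}-z_1$ one has $\langle\nabla\sigma_i(z),z\rangle\le\tau s'(\tau)\le s(\tau)$, which gives the third.

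Let $v\in V_i$. Then $\sigma_i(rv)\to\infty$ as $r\to\infty$, so $\rho(v)<\infty$. For $j<i$, the function $\sigma_j(rv)$ decreases in $r$. Hence $G(rv)\le G(0)+4r\sum_{j\ge i}\theta_j$, and (8) follows. □

The next lemma adjusts the probability by any small amount, using a modification supported far from the origin. Its bounds on derivatives do not depend on the distance $r_0$.

**Lemma 5.2** *Let $Y$ be open in a Euclidean space. Let $G\in C^\infty(Y\times\mathbb R^m)$ be such that each $G(y,\cdot)$ is as in Lemma 5.1, and put $\varphi^0(y):=\mathbb P(G(y,\xi)\le1)$. Let $X\subseteq Y$ be compact, and suppose that $1\le r_0<\rho<\infty$ on $X\times V_i$.*

*Then there exist $\delta>0$, a function $\beta\in C_c^\infty(\mathbb R^m)$ and a $C^\infty$ function $t$ defined near $X\times[-\delta,\delta]$ such that, for all $(y,u)\in X\times[-\delta,\delta]$:*

1. *$\operatorname{supp}\beta\subseteq\{rv\mid r>r_0,\ v\in V_i\}$, and $0\le\beta(z)\le1/(\|z\|\chi(\|z\|))$ on this support.*
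2. *$G(y,\cdot)-t(y,u)\beta$ has positive definite Hessian.*
3. *$\mathbb P\big(G(y,\xi)-t(y,u)\beta(\xi)\le1\big)=\varphi^0(y)+u$.*
4. *$t(y,0)=0$, $\|\nabla_yt(y,u)\|\le1$ and $|\partial_ut(y,u)|\le3/\mu(V_i)$.*

**Proof.** Choose a compact $V'\subseteq V_i$ with $\mu(V')\ge\mu(V_i)/2$. Choose $\beta$ satisfying 1, with equality in the upper bound on the compact set $\{\rho(y,v)v\mid y\in X,\ v\in V'\}$.

For $y$ near $X$ and small $|\tau|$, the function $G(y,\cdot)-\tau\beta$ has positive definite Hessian. Let $q(y,\tau,v)$ be the function associated in Section 2.1 with $G-\tau\beta-1$. The change in probability is

$$\Psi(y,\tau):=\int_{\mathbb S}\big(q(y,0,v)-q(y,\tau,v)\big)\,d\mu(v).$$

Let $\operatorname{supp}\beta$ lie in the ball of radius $r_1$ about the origin. On the open set $\{\rho(y,v)>r_1\}$, the perturbation does not change the radius, so the integrand vanishes. On the open set $\{\rho(y,v)<\infty\}$, both radii are finite, so the integrand is $C^\infty$. These two sets cover all cases, and hence $\Psi$ is $C^\infty$.

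Clearly $\Psi(y,0)=0$. For $y\in X$, formula (5) gives

$$\partial_\tau\Psi(y,0)=\int_{\{\rho<\infty\}}\frac{\rho\,\chi(\rho)\,\beta(\rho v)}{\langle\nabla_zG(y,\rho v),\rho v\rangle}\,d\mu(v)\ge\mu(V'),$$

because the denominator lies in $(0,1]$ by Lemma 5.1.

Thus $(y,\tau)\mapsto(y,\Psi(y,\tau))$ is a diffeomorphism between neighbourhoods of $X\times\{0\}$. Write its inverse as $(y,u)\mapsto(y,t(y,u))$. On $X\times\{0\}$ we have $t=0$, $\nabla_yt=0$ and $0<\partial_ut\le2/\mu(V_i)$. Every sufficiently small $\delta$ therefore has the required properties. □

**Theorem 5.1** *Let $m\ge2$. A set $S\subseteq\mathbb R^n$ equals $\Sigma(\varphi)$ for some system satisfying (2) with critical growth if and only if $S$ is a meagre $F_\sigma$ set. In that case one can choose $p=1$ and $g\in C^\infty$ in such a way that $\partial^c\varphi(x)$ has nonempty interior for every $x\in S$.*

**Proof.** Necessity follows from Section 2.2 and Proposition 5.1. For sufficiency we may assume $S\ne\emptyset$. Write $S=\bigcup_{i\ge1}C_i$ with an increasing sequence of nonempty compact nowhere dense sets.

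*Step 1: an initial inequality.* Put $\theta_0:=1/16$. For $i\ge1$, take a nonnegative $\theta_i\in C^\infty(\mathbb R^n)$ with zero set $C_i$, bounded by $2^{-i-4}$ together with its derivatives up to order $i$. Then

$$G(x,z):=\sum_{i\ge0}\theta_i(x)\sigma_i(z)$$

is $C^\infty$, satisfies $G(x,0)<1/2$, and has $\|\nabla_xG\|\le c(1+\|z\|)$. By Lemma 2.1, the function $\varphi^0(x):=\mathbb P(G(x,\xi)\le1)$ is $C^1$.

*Step 2: choice of the perturbations.* Fix $i$, and take a sequence $(c_l)$ in $C_i$ having every point of $C_i$ as a cluster point. Since $C_i$ is nowhere dense, we can successively choose pairwise disjoint closed balls $B_{il}\subseteq\mathbb R^n\setminus C_i$, with $B_{il}$ contained in the ball of radius $1/l$ about $c_l$. Put

$$r_{il}:=\Big(8\max_{B_{il}}\sum_{j\ge i}\theta_j\Big)^{-1}.$$

By (8), $r_{il}<\rho<\infty$ on $B_{il}\times V_i$. Moreover $r_{il}\ge2^i$, and $r_{il}\to\infty$ as $l\to\infty$ because $\sum_{j\ge i}\theta_j$ vanishes on $C_i$. Lemma 5.2, with $X=B_{il}$ and $r_0=r_{il}$, provides $\delta_{il}$, $\beta_{il}$ and $t_{il}$.

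Choose $0<\varepsilon_i\le\mu(V_i)$ with $\varepsilon_{i+1}\le\varepsilon_i/4$, and let $\mathbb B$ be the closed unit ball of $\mathbb R^n$. By rescaling a radial bump function, we find $u_{il}\in C_c^\infty(\operatorname{int}B_{il})$ such that $|u_{il}|\le\min\{\delta_{il},\varepsilon_i\}$ and the range of $\nabla u_{il}$ is $\varepsilon_i\mathbb B$. Define

$$g(x,z):=G(x,z)-1-\sum_{i,l}t_{il}\big(x,u_{il}(x)\big)\beta_{il}(z),$$

where a summand is understood to be zero for $x\notin B_{il}$.

The summands are $C^\infty$ and have pairwise disjoint supports. The sum is locally finite, since only finitely many $r_{il}$ lie below any given bound. Thus $g$ is $C^\infty$, has positive definite Hessian in $z$, and satisfies $g(x,0)<0$. The gradient of $t_{il}(x,u_{il}(x))$ has norm at most $1+3\varepsilon_i/\mu(V_i)\le4$. Property 1 of Lemma 5.2 now shows that $g$ has critical growth.

For fixed $x$, the modifications of $G$ take place on disjoint subsets of $\mathbb R^m$. Their effects on the probability therefore add up:

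$$\varphi=\varphi^0+\sum_{i\ge1}u_i,\qquad u_i:=\sum_lu_{il}.$$

*Step 3: the singular set.* The function $u_i$ is $\varepsilon_i$-Lipschitz and is $C^\infty$ outside $C_i$. The balls $B_{il}$ accumulate at every point of $C_i$, so $\partial^cu_i=\varepsilon_i\mathbb B$ on $C_i$. The tail $R_i:=\sum_{j>i}u_j$ is $(\varepsilon_i/3)$-Lipschitz.

If $x\notin S$, then $\varphi-R_i$ is $C^1$ near $x$ for every $i$. Hence $\varphi$ is strictly differentiable at $x$.

If $x\in S$, let $i$ be the least index with $x\in C_i$. Then $\varphi-u_i-R_i$ is $C^1$ near $x$. The sum rule gives, for some vector $a$,

$$\varepsilon_i\mathbb B\subseteq a+\partial^c\varphi(x)+(\varepsilon_i/3)\mathbb B .$$

Thus the convex set $\partial^c\varphi(x)$ has positive width in every direction, and its interior is nonempty. □

**Remark 5.1** *There are meagre $F_\sigma$ sets of full Lebesgue measure. Under critical growth, a single $C^\infty$ inequality can therefore have a full-dimensional Clarke subdifferential almost everywhere. For $p=1$, the upper estimate in [11, Theorem 3.1] is a singleton and the rank-2 constraint qualification is vacuous. Hence neither that estimate nor the continuous differentiability asserted in [11, Corollary 4.1] extends to critical growth.*

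## 6 Singular sets beyond critical growth

Beyond the critical rate, one can prescribe the probability function itself.

**Theorem 6.1** *Let $m\ge2$ and $1/2<a<b<1$, and let $w:[1,\infty)\to(0,\infty)$ be continuous with $w(r)\to\infty$. Every continuous $f:\mathbb R^n\to[a,b]$ is the probability function of a single $C^\infty$ inequality satisfying (2). If $f$ is locally Lipschitz, the inequality can be chosen to have growth $w$.*

**Proof.** The set $\{\sigma_0\le\sigma_0(0)\}$ lies in the half-space $z_1\ge0$. Hence there is a $\theta_0\in(0,1/\sigma_0(0))$ with $\mathbb P(\theta_0\sigma_0(\xi)\le1)<a$.

For $i\ge1$, choose $r_i\ge i$ such that $w\ge1/\mu(V_i)$ on $[r_i,\infty)$. Then choose positive constants $\theta_1,\theta_2,\dots$ so small that $G:=\sum_{i\ge0}\theta_i\sigma_i$ satisfies $G(0)<1$ and the lower bound in (8) exceeds $r_i$ for every $i$. The same holds for $yG$ whenever $0<y\le1$.

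By Lemma 2.1 and (5), the function $\varphi^0(y):=\mathbb P(yG(\xi)\le1)$ is $C^1$ on $(0,1/G(0))$ and has negative derivative. Moreover $\varphi^0(0+)=1$ and $\varphi^0(1)<a$. Take a compact interval $X\subseteq(0,1)$ containing $(\varphi^0)^{-1}([a,b])$ in its interior. Applying Lemma 5.2 to $yG(z)$ with $r_0=r_i$ gives $\delta_i$, $\beta_i$ and $t_i$. We may assume that $\delta_i\downarrow0$.

By uniform approximation of $(\varphi^0)^{-1}\circ f$, we find a $C^\infty$ function $y:\mathbb R^n\to X$ such that $f^*:=f-\varphi^0\circ y$ satisfies $|f^*|\le\delta_1/2$. Put $f_0:=0$, and choose $f_i\in C^\infty(\mathbb R^n)$ with $|f_i-f^*|\le\delta_{i+1}/2$ for $i\ge1$. Then $u_i:=f_i-f_{i-1}$ satisfies $|u_i|\le\delta_i$ and $\sum_iu_i=f^*$. Define

$$g(x,z):=y(x)G(z)-1-\sum_{i\ge1}t_i\big(y(x),u_i(x)\big)\beta_i(z).$$

The supports of the $\beta_i$ are disjoint and form a locally finite family. As in the proof of Theorem 5.1, $g$ is $C^\infty$, satisfies (2), and has probability function $\varphi^0\circ y+\sum_iu_i=f$.

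If $f$ is locally Lipschitz, so is $f^*$. In this case construct the $f_i$ by splitting $f^*$ with a fixed locally finite smooth partition of unity and mollifying each compactly supported piece at a scale at most $1$. The gradients $\nabla u_i$ are then locally bounded, uniformly in $i$. For $x$ in a compact set and $z\in\operatorname{supp}\beta_i$ we obtain

$$\big\|\nabla_x\big[t_i(y(x),u_i(x))\big]\big\|\le\|\nabla y(x)\|+\frac{3\|\nabla u_i(x)\|}{\mu(V_i)}\le\frac c{\mu(V_i)}\le c\,w(\|z\|).$$

Together with the bound on $\beta_i$ and the linear growth of $G$, this proves (3). □

**Corollary 6.1** *Let $m\ge2$, and let $w$ be as in Theorem 6.1. The singular sets of probability functions satisfying (2) with growth $w$ are exactly the $F_\sigma$ subsets of $\mathbb R^n$.*

**Proof.** Every singular set is an $F_\sigma$ set. Conversely, let $S$ be an $F_\sigma$ set. Then $S\setminus\operatorname{int}S$ is an $F_\sigma$ set with empty interior, hence meagre. By Theorem 5.1, it equals $\Sigma(f_1)$ for some locally Lipschitz $f_1$.

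Let $A\subseteq\mathbb R$ be a measurable set such that both $A$ and its complement meet every interval in positive measure. The classical function $f_2(x):=\int_0^{x_1}\mathbf 1_A(\tau)\,d\tau$ is Lipschitz and nowhere strictly differentiable (cf. [9]). Choose a nonnegative $\theta\in C^\infty(\mathbb R^n)$ which is positive exactly on $\operatorname{int}S$. Since $\nabla\theta$ vanishes at the zeros of $\theta$, we have $\Sigma(\theta f_2)=\operatorname{int}S$.

The two singular sets are disjoint, so $\Sigma(f_1+\theta f_2)=S$. Compose this function with a diffeomorphism of $\mathbb R$ onto $(2/3,3/4)$ and apply Theorem 6.1. □
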